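\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTSI}{\mathrm{OPT}_{\mathrm{SI}}}
\newcommand{\eps}{\varepsilon}

\title{Tight Bounds on Sharing Incentives for Group Strategyproof, Non-Wasteful Resource Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who pool a resource over multiple rounds will stay in the pool only if they cannot do much better outside it. In the offline model with capped demands, the egalitarian mechanism of Li, Plaxton, and Sinha is group strategyproof and non-wasteful, and gives every agent at least half of its stand-alone utility. We determine how far deterministic mechanisms can push such guarantees.

Our main result is that for \emph{coalitions} the optimal factor is exactly one-half. The egalitarian mechanism attains it, and no non-wasteful mechanism that is immune to manipulation by one or two agents attains a larger constant. This holds for equal endowments and needs no fairness or symmetry assumption.

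For \emph{individuals}, every factor $1-\eps$ is attained by a group strategyproof, non-wasteful, envy-free mechanism that keeps a $\sqrt\eps/2$ fraction of the maximin value. This fraction is optimal within a factor of four. With factor exactly $1$, a symmetric, group strategyproof, non-wasteful mechanism for $n$ equally endowed agents keeps only a $\Theta(1/n)$ fraction in the worst case, even relative to the best allocation with that factor. For unequal endowments, an $O(1/n)$ bound follows from strategyproofness alone.
\end{abstract}

\section{Introduction}

Organizations pool computing capacity because their members do not all need it at the same time. Membership is usually voluntary and demands are private. An allocation rule must therefore make it unprofitable both to misreport and to leave.

We study this problem in the offline model of Li, Plaxton, and Sinha~\cite{LPS}. Each agent owns a fixed fraction of the supply of every round and reports all of its demands in advance. Its utility is the number of demanded units that it receives. There is no money, and all mechanisms in this paper are deterministic.

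The egalitarian mechanism of Li et al.\ is group strategyproof (GSP) and non-wasteful (NW). It falls short of sharing incentives (SI), the requirement that every agent do as well as it would alone, but it is $\frac12$-SI. They show that no exactly maximin fair mechanism has a better factor. They also show that no strategyproof (SP) mechanism is exactly maximin fair among the SI allocations. Both limits assume exact fairness, so they leave open how much of the loss is caused by incentives.

For single agents, there is a mechanism with no loss: applying max-min fairness separately in each round is SP, NW, and SI~\cite{FZCL}. However, this rule does not hold a pool together. Suppose that $n$ agents each contribute one unit per round. Half of them demand $n$ units in every round, and each of the others demands $n$ units in one round of its own. The per-round rule gives each bursty agent less than two units. If the bursty agents form their own pool, each gets $n/2$.

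This example motivates \emph{coalitional sharing incentives} (CSI). An allocation is $z$-CSI if no coalition can use its own resources to raise the utility of every member by a factor greater than $1/z$. The $1$-CSI allocations form the core, which is nonempty by Scarf's theorem~\cite{Scarf}. Any loss here is therefore due to incentives. We prove that for GSP, NW mechanisms the best possible $z$ is exactly $\frac12$. We also determine, up to constant factors, the cost in fairness of raising the guarantee for single agents toward $1$.

{\bf Related work.}
The egalitarian mechanism extends the rule of Bogomolnaia and Moulin~\cite{BM} for dichotomous preferences. Ortega~\cite{Ortega} shows that with multi-unit demands the egalitarian rule is GSP but differs from the competitive one.

Freeman et al.~\cite{FZCL} study the online version of the model. Dynamic max-min fairness~\cite{FAT} and Karma~\cite{Karma} can reserve part of each agent's endowment for its owner and allocate the rest by cumulative consumption. Our mechanism in Section~\ref{sec:mech} borrows this reservation. Zahedi and Freeman~\cite{ZF} strengthen SI to an online property called credit fairness, and show that no anonymous, efficient, SP mechanism satisfies it.

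The factor two is a known guarantee of Nash welfare maximization for concave utilities. Munagala et al.~\cite{MSWW} prove it for the core with public goods, and Garg, Tao, and V\'egh~\cite{GTV} prove it for approximate competitive equilibrium. Our Theorem~\ref{thm:half} is an instance of their argument. Pyne and Verma~\cite{PV} show that this factor is asymptotically tight for Nash welfare and improve it to $e/(e-1)$ with a different algorithm. These results concern known utilities. S\"onmez~\cite{Sonmez} relates strategyproofness to the exact core in markets with indivisible goods, and Onyeze et al.~\cite{OLBT} study approximate cores under incentives for dynamically allocated public goods. We know of no earlier bound on the core approximation of arbitrary GSP, NW mechanisms in the present model.

Three ideas in our proofs have precedents elsewhere. Lemmas~\ref{lem:trim} and~\ref{lem:one} are forms of nonbossiness~\cite{SS}. Using Ramsey's theorem to remove a dependence on names follows Yao~\cite{Yao} and Naor and Stockmeyer~\cite{NS}. Theorem~\ref{thm:holdout} is inspired by the hold-out problem studied by Mailath and Postlewaite~\cite{MP}.

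{\bf Significance of our work.}
Our main result (Theorem~\ref{thm:main}) is that for $z>\frac12$, no NW mechanism that is immune to manipulation by one or two agents is $z$-CSI. As in~\cite{LPS}, a manipulation counts if some participant gains and none loses. Thus the egalitarian mechanism has the best coalitional guarantee of all GSP, NW mechanisms, which is a reason to use it even for a designer who does not care about fairness. The proof rests on a structural fact. Under a GSP, NW mechanism, the division of a round depends only on the demands for that round and on what the agents who demand it receive in other rounds.

Our second result (Theorem~\ref{thm:balanced}) shows that one-half is not a barrier for individuals. For every $\eps$ in $(0,1)$, we give a GSP, NW, envy-free mechanism that is $(1-\eps)$-SI and achieves a $\sqrt\eps/2$ fraction of the maximin value. No $(1-\eps)$-SI mechanism guarantees more than $2\sqrt\eps$.

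Our third result is that exact SI costs a linear factor, even against the best SI allocation. For $n$ equally endowed agents, a symmetric, GSP, NW, SI mechanism guarantees at most a $14/(n-4)$ fraction of that benchmark (Theorem~\ref{thm:exact}). Not sharing at all already guarantees $1/n$. For widely unequal endowments, every SP, SI mechanism guarantees at most $6/(n-1)$ (Theorem~\ref{thm:holdout}). The corresponding result of Li et al.\ rules out only the fraction $1$. The proofs are collected in the appendix.

\section{Preliminaries}

An \emph{instance} is a tuple $I=(A,B,\alpha,\beta,d)$. Here $A$ is a set of $n$ agents and $B$ is a finite set of objects, one per round. The endowments $\alpha(a)>0$ sum to $1$, the supplies are $\beta(b)>0$, and the demands are $d(a,b)\ge0$. A function applied to a set denotes the sum over that set. Agent $a$ owns $e(a,b)=\alpha(a)\beta(b)$ units of $b$.

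An \emph{allocation} is a nonnegative matrix $\mu$ with $\mu(A,b)\le\beta(b)$ for all $b$. Its row $\mu_a$ is the \emph{bundle} of $a$, and $|v|$ denotes the sum of the entries of $v$. The utility of $a$ is
\[
u_a(\mu)=\sum_b\min(\mu(a,b),d(a,b)),
\]
and its \emph{level} is $\lambda_a=u_a(\mu)/\alpha(a)$. Agent $a$ is \emph{satisfied on $b$} if $\mu(a,b)\ge d(a,b)$, and \emph{satisfied} if this holds for all $b$. Object $b$ is \emph{contested} if $d(A,b)>\beta(b)$, and \emph{exhausted} if $\mu(A,b)=\beta(b)$.

{\bf Desiderata for allocations.}
An allocation $\mu$ is NW if $\mu\le d$ and $\mu(A,b)=\min(\beta(b),d(A,b))$ for all $b$. It is envy-free (EF) if no agent $a$ prefers a scaled bundle $\frac{\alpha(a)}{\alpha(c)}\mu_c$ to $\mu_a$. It is $z$-SI if $u_a(\mu)\ge z\,u_a(e)$ for all $a$, and SI if it is $1$-SI.

An allocation $\mu$ is \emph{$z$-CSI} if for every nonempty $S\subseteq A$ and every allocation $\nu$ with $\nu(S,b)\le\alpha(S)\beta(b)$ for all $b$, some $a\in S$ has $u_a(\mu)\ge z\,u_a(\nu)$. Taking $|S|=1$ shows that $z$-CSI implies $z$-SI.

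We write $\OPT(I)$ for the largest minimum level of any allocation, and $\OPTSI(I)$ for the largest minimum level of any SI allocation.

{\bf Desiderata for mechanisms.}
A \emph{mechanism} maps each instance to a nonempty set of allocations. It has one of the properties above if all of its outputs do. The \emph{egalitarian mechanism} outputs the allocations $\mu\le d$ that lexicographically maximize the increasingly sorted vector of levels.

Following~\cite{LPS}, a mechanism is $k$-SP if no $k$ agents have a joint report under which, for some choice of truthful and manipulated outputs, one of them gains and none of them loses. Some of the $k$ agents may report truthfully. A mechanism is SP if it is $1$-SP, \emph{pairwise SP} if it is $1$-SP and $2$-SP, and GSP if it is $k$-SP for all $k$.

All outputs of an SP mechanism on a given instance yield the same utilities. Such a mechanism is \emph{symmetric} if renaming the agents and objects of an instance permutes these utilities accordingly.

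\section{Balanced Mechanisms}\label{sec:mech}

We first record the coalitional guarantee of the egalitarian mechanism, which is GSP and NW~\cite{LPS}.

\begin{theorem}\label{thm:half}
The egalitarian mechanism is $\frac12$-CSI.
\end{theorem}

That mechanism always favors the agent of lower level, whoever owns the unit in dispute. We now modify it to respect ownership. Fix $\gamma\in(0,1)$. An agent has an absolute right to the first $1-\gamma$ fraction of what it owns in each round. It competes for the remaining fraction as if its level were multiplied by $\gamma$. For anything more, it competes at its true level.

Formally, let $\varphi(t)$ be $0$ for $t\le1-\gamma$, be $\gamma$ for $1-\gamma<t\le1$, and be $1$ for $t>1$. Let $\varphi^+(t)$ be the limit from the right, and let $\xi(a,b)=\mu(a,b)/e(a,b)$. An NW allocation $\mu$ is \emph{$\gamma$-balanced} if the following hold for all agents $a,c$ and objects $b$.
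\begin{itemize}
\item[(B1)] $\mu(a,b)\ge\min(d(a,b),(1-\gamma)e(a,b))$.
\item[(B2)] If $\mu(a,b)<d(a,b)$ and $\mu(c,b)>0$, then $\lambda_c\,\varphi(\xi(c,b))\le\lambda_a\,\varphi^+(\xi(a,b))$.
\end{itemize}
By (B1), we have $\varphi^+(\xi(a,b))>0$ whenever $a$ is unsatisfied on $b$. Let $\mathcal M_\gamma$ be the mechanism that outputs all $\gamma$-balanced allocations.

\subsection{Technical Properties of Mechanism $\mathcal M_\gamma$}

Lemma~\ref{lem:exist} shows that $\mathcal M_\gamma$ is well defined, and that an output can be found by convex programming.

\begin{lemma}\label{lem:exist}
The NW allocations satisfying (B1) form a nonempty polytope. Every maximizer over this polytope of the concave function
\[
\ln(1/\gamma)\sum_{a,b}\min(\mu(a,b),e(a,b))-\sum_a|\mu_a|\ln\frac{|\mu_a|}{\alpha(a)}
\]
is $\gamma$-balanced, where $0\ln0=0$.
\end{lemma}

Fix a $\gamma$-balanced allocation. For $t\ge0$, let $P_t=\{a:\lambda_a\le t\}$. Let $T_t$ be the set of objects $b$ on which some agent $a$ is unsatisfied and has $\lambda_a\varphi^+(\xi(a,b))\le t$. We use Lemma~\ref{lem:levels} for both quantitative guarantees in Theorem~\ref{thm:balanced}.

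\begin{lemma}\label{lem:levels}
\emph{(i)} The objects in $T_t$ are exhausted, and the agents in $P_t$ are satisfied on all other objects.
\emph{(ii)} For $b\in T_t$, we have $\xi(c,b)\le1$ if $c\notin P_t$, and $\xi(c,b)\le1-\gamma$ if $c\notin P_{t/\gamma}$.
\emph{(iii)} If $P_t\neq\emptyset$, then $\beta(T_t)\le t$ and $\alpha(P_t)\,\OPT(I)\le t$.
\end{lemma}

\subsection{Game-Theoretic Properties of Mechanism $\mathcal M_\gamma$}

\begin{theorem}\label{thm:balanced}
Mechanism $\mathcal M_\gamma$ is GSP, NW, EF, and $\frac1{1+\gamma^2}$-SI. On every instance $I$, it gives every agent a level of at least $\frac\gamma2\OPT(I)$.
\end{theorem}

Setting $\gamma=\sqrt\eps$ gives the guarantee stated in the introduction.

\section{Impossibility Results}

Selecting one output for each instance preserves every property of mechanisms defined above. In this section we therefore treat mechanisms as single-valued.

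\subsection{Technical Properties of Pairwise SP Mechanisms}

Let $M$ be pairwise SP and NW. Fix $A$, $B$, $\alpha$, and $\beta$, and call a demand matrix $d$ a \emph{profile}. We write $M(d)$ for the output and $U_a(d)=|M(d)_a|$ for the utility of $a$. Our first lemma says that unmet demand can be withdrawn without affecting anyone's utility.

\begin{lemma}\label{lem:trim}
Let $M(d)\le d'\le d$. If $d$ and $d'$ differ in only one row, or if $M$ is GSP, then $U_a(d')=U_a(d)$ for all $a$.
\end{lemma}

A \emph{$b$-profile} is a profile in which no object other than $b$ is contested. In a $b$-profile, the \emph{background} of an agent is its vector of demands for the other objects, which it receives in full. Its \emph{share} is the amount of $b$ that it receives. Lemma~\ref{lem:trim} immediately gives the following.

\begin{corollary}\label{cor:local}
Let $M$ be GSP and let $\mu=M(d)$. The profile that agrees with $d$ on $b$ and with $\mu$ on all other objects is a $b$-profile in which each agent $a$ has share $\mu(a,b)$.
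\end{corollary}

Lemma~\ref{lem:one} shows that in a $b$-profile, an agent affects the others only through its own share.

\begin{lemma}\label{lem:one}
Let $d$ and $d'$ be $b$-profiles that differ only in the row of $a$. Let $s,s'$ be their share vectors, and let $\theta,\theta'$ be the backgrounds of $a$.
\begin{itemize}
\item[(i)] If $\theta'\le\theta$, then $s'_a\ge\min(s_a,d'(a,b))$. If also $d'(a,b)=d(a,b)$, then $s'_a\le s_a+|\theta-\theta'|$.
\item[(ii)] If $s'_a\le s_a$, then $s_c\le s'_c\le s_c+s_a-s'_a$ for all $c\ne a$.
\end{itemize}
\end{lemma}

\begin{corollary}\label{cor:one}
The following statements hold within the class of $b$-profiles.
\begin{itemize}
\item[(a)] Enlarging an agent's background does not increase its share and does not decrease any other share.
\item[(b)] Setting an agent's background to zero changes no share if the agent does not demand $b$. The same holds if $M$ is SI and the agent demands no more of any object than it owns.
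\item[(c)] If $d$ and $d'$ have the same demands for $b$, then the shares of any agent in $d$ and $d'$ differ by at most $\|d-d'\|_1$.
\item[(d)] If the rows of a set of agents are replaced by vectors no larger than their current bundles, then all of these agents are satisfied.
\end{itemize}
\end{corollary}

\subsection{Sharing Incentives for Coalitions}

\begin{theorem}\label{thm:main}
For every $z>\frac12$ and all sufficiently large $n$, there is an $N$ such that no pairwise SP, NW mechanism is $z$-CSI on all instances with $n$ agents of equal endowment and $N$ objects of equal supply.
\end{theorem}

By Theorems~\ref{thm:half} and~\ref{thm:main}, a GSP, NW, $z$-CSI mechanism exists if and only if $z\le\frac12$.

We sketch the proof of Theorem~\ref{thm:main}. We begin with an allocation in which a family of objects is exhausted and the average agent receives $r$ units. We then select a few agents and move nearly all of their consumption to idle copies of those objects. By Corollary~\ref{cor:one}(b), the division of the one original object that such an agent still demands cannot reflect the fact that its other objects are now idle. The agent therefore stays at about $r$ units. On their own, the selected agents could supply their demand for the copies and also obtain about $r$ units each of the original objects.

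The main difficulty is that the mechanism may discriminate by the names of agents and objects, or by overlaps between demands. We handle this with a fixed point argument, Ramsey's theorem, and the lines of an affine plane. The use of Ramsey's theorem makes $N$ very large. For symmetric mechanisms and fixed $z$, the proof needs only $O(n^{3/2})$ objects.

\subsection{Sharing Incentives for Individuals}

Lemma~\ref{lem:sqrt} shows that the fairness guarantee of $\mathcal M_\gamma$ is optimal within a factor of four, even when incentives are ignored.

\begin{lemma}\label{lem:sqrt}
For every $\gamma\in(0,1)$, there is an instance $I$ with $\OPT(I)\ge1$ in which every $(1-\gamma^2)$-SI allocation has minimum level at most $2\gamma$.
\end{lemma}

For exact SI, the appropriate benchmark is $\OPTSI$, which is attainable when demands are known. With equal endowments, every SI allocation gives each agent at least a $1/n$ fraction of its largest possible utility. Theorem~\ref{thm:exact} matches this trivial bound.

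\begin{theorem}\label{thm:exact}
Let $M$ be symmetric, GSP, NW, and SI. For every $n\ge10$, there is an instance with $n$ agents of equal endowment in which some SI allocation gives every agent utility at least $n-4$, while $M$ gives some agent utility at most $14$.
\end{theorem}

Under SI, an agent can be denied units that it owns and demands only if it borrows in another round. The proof shows that two agents can trade so that one of them borrows less, and that GSP forbids the mechanism to respond by returning the denied units. Repeating the trade eventually violates SI.

With unequal endowments, a linear loss follows from SP and SI alone. The endowments in our construction grow geometrically, and we do not claim that the bound is tight.

\begin{theorem}\label{thm:holdout}
Let $M$ be SP and SI. For every $n\ge2$, there is an instance $I$ with $n$ agents and $\OPTSI(I)>0$ on which $M$ has minimum level at most $\frac6{n-1}\OPTSI(I)$.
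\end{theorem}

\section{Concluding Remarks}

For deterministic GSP, NW mechanisms, the best factor that can be promised to every coalition is one-half. Individuals can be promised $1-\eps$ while a $\Theta(\sqrt\eps)$ fraction of the maximin value is retained.

Several questions remain. The proof of Theorem~\ref{thm:main} uses manipulations in which one agent is indifferent and another gains. We do not know whether the theorem survives if only manipulations that benefit every participant are excluded, or if only SP is required. It would also be useful to know the optimal coalitional factor when there are few rounds, and to close the gap between Theorem~\ref{thm:balanced} and Lemma~\ref{lem:sqrt}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:half}}

Let $\mu$ be an egalitarian allocation. If $a$ is unsatisfied on $b$, then $b$ is exhausted and every holder $c$ of $b$ has $0<\lambda_c\le\lambda_a$. Otherwise a small transfer to $a$ would improve $\mu$ lexicographically.

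Give each exhausted object the price $\pi(b)=\min\{1/\lambda_c:\mu(c,b)>0\}$, and give the other objects price $0$. The bundle of each agent $c$ costs at most $\alpha(c)$. Hence $\sum_b\pi(b)\beta(b)\le1$, and the resources of a coalition $S$ cost at most $\alpha(S)$.

Suppose that $u_a(\nu)>2u_a(\mu)$ for all $a\in S$. The objects on which $\mu$ satisfies $a$ contribute at most $u_a(\mu)$ to $u_a(\nu)$. So $\nu_a$ contains more than $\alpha(a)\lambda_a$ units of the other objects, each of which has price at least $1/\lambda_a$. Thus $\nu_a$ costs more than $\alpha(a)$ for every $a\in S$, and $S$ cannot supply these bundles.\qed

\subsection{Proof of Lemma~\ref{lem:exist}}

The constraints are linear. The allocation $\min(d,e)$ satisfies (B1) and can be extended to an NW allocation.

Suppose that a maximizer violates (B2) for $a,c,b$. Then $a\neq c$ and $\xi(c,b)>1-\gamma$, so moving a small amount of $b$ from $c$ to $a$ stays in the polytope. The derivative of the objective in this direction is
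\[
\ln\bigl(\lambda_c\varphi(\xi(c,b))\bigr)-\ln\bigl(\lambda_a\varphi^+(\xi(a,b))\bigr).
\]
This is positive (and infinite if $\lambda_a=0$), a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:levels}}

Part (i) follows from NW and $\varphi^+\le1$. Part (ii) follows from (B2), which gives $\lambda_c\varphi(\xi(c,b))\le t$ for every holder $c$ of an object $b\in T_t$.

For (iii), write $P=P_t$, $T=T_t$, and $D=d(P,B\setminus T)$. By (i) and the definition of $\OPT$,
\begin{equation}\label{eq:cut}
\mu(P,T)+D\le\alpha(P)\,t
\qquad\text{and}\qquad
\alpha(P)\,\OPT(I)\le\beta(T)+D.
\end{equation}
By (i) and (ii), $\mu(P,T)\ge\alpha(P)\beta(T)$. The first inequality in~\eqref{eq:cut} now gives $\beta(T)\le t$. Together, the two inequalities give
\[
\alpha(P)\,\OPT(I)\le(1-\alpha(P))\beta(T)+\alpha(P)\,t\le t.
\]
This proves (iii).\qed

\subsection{Proof of Theorem~\ref{thm:balanced}}

The mechanism is NW by definition.

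\emph{GSP.} Let $\mu$ be balanced for the true demands $d$, and let $\mu'$ be balanced for a coalition's report. Let $\lambda'_a=|\mu'_a|/\alpha(a)$, define $\xi'$ from $\mu'$, and put $y=\min(\mu',d)$. Call $a$ a \emph{loser} if $|y_a|<|\mu_a|$. Suppose that no member of the coalition is a loser and that $|y_g|>|\mu_g|$ for some $g$.

Draw an arc $a\to c$ if some $b$ has $y(a,b)>\mu(a,b)$ and $y(c,b)<\mu(c,b)$. Let $R$ be the set of agents reachable from $g$. We claim that $y(R,b)\le\mu(R,b)$ for every $b$. This is clear unless some agent in $R$ gains on $b$. In that case $\mu$ exhausts $b$ and every agent that loses on $b$ is in $R$, so the claim again holds. Since $g\in R$, the set $R$ contains a loser.

Consider an arc $a\to c$ through $b$, where $c$ is a loser. Then $c$ reports truthfully, so $y_c=\mu'_c$ and $\lambda'_c<\lambda_c$. Agent $a$ is unsatisfied on $b$ in $\mu$, and $c$ is unsatisfied on $b$ in $\mu'$. Omitting the argument $b$, we have $\xi'(a)>\xi(a)$ and $\xi'(c)<\xi(c)$. Hence $\varphi^+(\xi(a))\le\varphi(\xi'(a))$ and $0<\varphi^+(\xi'(c))\le\varphi(\xi(c))$. Applying (B2) first to $\mu'$ and then to $\mu$ yields
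\[
\lambda'_a\varphi^+(\xi(a))\le\lambda'_a\varphi(\xi'(a))\le\lambda'_c\varphi^+(\xi'(c))<\lambda_c\varphi(\xi(c))\le\lambda_a\varphi^+(\xi(a)).
\]
So $\lambda'_a<\lambda_a$, and $a$ is a loser too. Following a path backward shows that $g$ is a loser, a contradiction.

\emph{EF.} If $\lambda_c\le\lambda_a$, then the scaled bundle of $c$ has size at most $u_a(\mu)$. If $\lambda_c>\lambda_a$, then (B2) forces $\xi(c,b)\le\xi(a,b)$ whenever $a$ is unsatisfied on $b$. In neither case does $a$ envy $c$.

\emph{Sharing incentives.} Let $t=\gamma\lambda_a$. If $\mu(a,b)<\min(d(a,b),e(a,b))$, then $b\in T_t$, and the shortfall is at most $\gamma e(a,b)$ by (B1). If such an object exists, some agent holds more of it than that agent owns, so $P_t\ne\emptyset$ by Lemma~\ref{lem:levels}(ii). By Lemma~\ref{lem:levels}(iii), the total shortfall is at most $\gamma\alpha(a)t=\gamma^2u_a(\mu)$. Thus $u_a(e)\le(1+\gamma^2)u_a(\mu)$.

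\emph{Minimum level.} Assume that $\OPT(I)>0$. Let $t$ be the minimum level, and define $P$, $T$, and $D$ as in~\eqref{eq:cut}. Put $\rho=\gamma(1-\alpha(P_{t/\gamma}))\in[0,1]$. Lemma~\ref{lem:levels}(i) and (ii) give $\mu(P,T)\ge\rho\beta(T)$. By~\eqref{eq:cut},
\[
\alpha(P)\,t\ge\rho(\beta(T)+D)\ge\rho\,\alpha(P)\,\OPT(I).
\]
Lemma~\ref{lem:levels}(iii), applied to $t/\gamma$, gives $\rho\,\OPT(I)\ge\gamma\OPT(I)-t$. Therefore $2t\ge\gamma\OPT(I)$.\qed

\subsection{Proof of Lemma~\ref{lem:trim}}

For a set $S$ of agents whose rows differ, let $d^S$ use the rows of $d'$ on $S$ and those of $d$ elsewhere. We prove $U(d^S)=U(d)$ by induction on $|S|$.

At $d^{S\setminus\{a\}}$, an agent $a\in S$ can report $d'_a$ and obtain utility $U_a(d^S)$. By SP and the induction hypothesis, $U_a(d^S)\le U_a(d)$.

At $d^S$, the agents in $S$ can report their rows of $d$. Since $M(d)\le d^S$, this gives every agent $c$ utility $U_c(d)$, so no member of $S$ loses. As $S\cup\{c\}$ cannot manipulate, $U_c(d)\le U_c(d^S)$ for every $c$.

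By NW, the total utility is $\sum_b\min(\beta(b),d(A,b))$, which does not increase when demands decrease. So equality holds for every $c$. When $|S|=1$, we have used only coalitions of size at most two.\qed

\subsection{Proof of Lemma~\ref{lem:one}}

For (i), if the true profile is $d'$ and $a$ reports $d_a$, then its utility is $|\theta'|+\min(s_a,d'(a,b))$. By SP this is at most $|\theta'|+s'_a$. When the demands for $b$ are equal, the opposite misreport gives $|\theta'|+s'_a\le|\theta|+s_a$.

For (ii), let $d''$ be obtained from $d$ by letting $a$ demand $s'_a$ units of $b$ and nothing else. Let $s''$ be its share vector. At $d''$, agent $a$ can obtain its entire demand by reporting either $d_a$ or $d'_a$. By SP, $s''_a=s'_a$. By $2$-SP for $\{a,c\}$, we have $s''_c\ge s_c$ and $s''_c\ge s'_c$ for every $c\neq a$.

Let $D=d(A\setminus\{a\},b)$. By NW, if $a$ has share $\sigma$, then the other shares sum to $\min(\beta(b)-\sigma,D)$. Hence $s''=s'$, and the nonnegative numbers $s''_c-s_c$ for $c\ne a$ sum to at most $s_a-s'_a$.\qed

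\subsection{Proof of Corollary~\ref{cor:one}}

Part (a) is immediate from Lemma~\ref{lem:one}. In (b), the agent's share equals its demand for $b$ both before and after the change, so Lemma~\ref{lem:one}(ii) applies.

For (c), pass from $d$ to $\min(d,d')$ and then to $d'$, one row at a time. By Lemma~\ref{lem:one}, each step changes every share by at most the $\ell_1$-distance between the two rows.

For (d), replace the rows one at a time. We maintain that each agent in the set has a share at least as large as its new demand for $b$. When its row is replaced, its share becomes exactly this demand by Lemma~\ref{lem:one}(i). Its share therefore does not increase, and by Lemma~\ref{lem:one}(ii) no other share decreases.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Choose $\eps\in(0,\frac14]$ with $\frac{1+3\eps}{2-4\eps}<z$, and let $r=\lceil16/\eps^2\rceil$. Let $q$ be the largest prime with $q^2\le n$. By the prime number theorem, for all sufficiently large $n$ we have
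\begin{equation}\label{eq:param}
q>r,\qquad q^2\ge(1-\eps)n,\qquad\bigl(1-(\eps/4)^{r-1}\bigr)^{\eps q/8}\le\eps/4.
\end{equation}
Put $m=rq$ and $\eta=1/q$. The objects are $1,\dots,N$, each of supply $q$. Let $M$ be pairwise SP and NW.

A \emph{template} consists of an index $j\in\{1,\dots,m\}$ and a nonnegative $n\times m$ matrix whose column $j$ has entries in $\{0,q\}$ and whose other columns each sum to at most $q$. We \emph{place} a template on objects $b_1<\dots<b_m$ by using column $i$ as the demands for $b_i$ and setting all other demands to zero. The result is a $b_j$-profile.

\medskip\noindent\textbf{Claim 1.}
\emph{If $N$ is large enough in terms of $n$ and $r$, there is a set of $m(n+1)$ objects such that any two placements of the same template within this set give each agent shares that differ by at most $\eta$.}

For each choice of $j$ and column $j$, fix a finite $\eta/3$-net, in the $\ell_1$-norm, of the corresponding templates. Color each $m$-set of objects by listing $\lfloor3s_a/\eta\rfloor$ for every agent $a$ and every template in these nets, where $s_a$ is the share of $a$ when the template is placed on that set. The number of colors is bounded independently of $N$ and $M$.

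Ramsey's theorem states that for any $m$, $h$, and number of colors, every coloring of the $m$-subsets of a sufficiently large set has an $h$-subset whose $m$-subsets all have the same color. Apply it with $h=m(n+1)$. Two $m$-sets of the same color give shares within $\eta/3$ on the nets. By Corollary~\ref{cor:one}(c), they give shares within $\eta$ on every template. This proves Claim~1.

\medskip
Identify $q^2$ of the agents with the \emph{points} of $\mathbb F_q^2$. The remaining agents will never demand anything. By a \emph{line} we mean one of the $m$ lines with slope in $\{1,\dots,r\}$. Each line has $q$ points, each point lies on $r$ lines, and two lines share at most one point.

Split the objects given by Claim~1 into $m$ consecutive blocks of size $n+1$, one for each line. Identify each line with the first object of its block. Assign the other $n$ objects of the block to the $n$ agents, and call them the agents' \emph{copies} of the line.

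Let $X$ be the set of nonnegative matrices $x$, indexed by points and lines, that distribute exactly $q$ units of each line among its points. For $x\in X$ and a line $\ell$, define an $\ell$-profile $d^\ell(x)$ as follows. Each point $a\in\ell$ demands $q$ units of $\ell$ and $x(a,\ell')$ units of each other line $\ell'$. All other demands are zero.

The shares in $d^\ell(x)$ distribute $q$ units among the points of $\ell$. Collecting these shares for all $\ell$ defines a map from $X$ to itself, which is continuous by Corollary~\ref{cor:one}(c). Since $X$ is compact and convex, Brouwer's theorem provides a fixed point. From now on $x$ is this fixed point, so $a$ has share $x(a,\ell)$ in $d^\ell(x)$.

For $k\in\ell$, obtain $d^{k,\ell}$ from $d^\ell(x)$ by moving the demand of $k$ for each line $\ell'\ne\ell$ through $k$ to its own copy of $\ell'$. No other point of $\ell$ lies on $\ell'$, so this moves the entire column of $\ell'$ within its block. The two profiles are therefore placements of the same template. By Claim~1,
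\begin{equation}\label{eq:share}
\text{each $a\in\ell$ has share at least $x(a,\ell)-\eta$ in $d^{k,\ell}$.}
\end{equation}

Call a point $k\in\ell$ \emph{light on $\ell$} if $|x_k|\le(1+\eps)r$ and $x(k,\ell)\le\eps r$.

\medskip\noindent\textbf{Claim 2.}
\emph{There is a set $T$ of at least $(1-\eps)m$ lines such that each $\ell\in T$ contains a point $k_\ell$ that is light on $\ell$ and lies on no other line of $T$.}

The average of $|x_k|$ over all points is $r$. By Markov's inequality, the set $P=\{k:|x_k|\le(1+\eps)r\}$ has density $p\ge\eps/2$. Let $g=\mathbf 1_P-p$, which sums to zero. In the full affine plane, each point lies on $q+1$ lines and each pair of points lies on one. Summing over all lines of the full plane gives
\[
\sum_\ell(|P\cap\ell|-pq)^2=(q+1)\sum_ag(a)^2+\sum_{a\ne a'}g(a)g(a')=q\sum_ag(a)^2\le pq^3.
\]
Thus at most $4q/p\le\eps m/2$ of our lines have fewer than $pq/2$ points of $P$. On any line, at most $q/(\eps r)\le\eps q/16$ points have $x(k,\ell)>\eps r$. Hence at least $(1-\eps/2)m$ lines have at least $\eps q/8$ light points each.

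Mark each line independently with probability $\eps/4$. Let $T$ consist of the unmarked lines $\ell$ that have a light point whose other $r-1$ lines are all marked. Such a point lies on no other line of $T$. Distinct points of $\ell$ have disjoint sets of other lines. So by~\eqref{eq:param}, a line with at least $\eps q/8$ light points is in $T$ with probability at least $1-\eps/2$. The expected size of $T$ is therefore at least $(1-\eps)m$, which proves Claim~2.

\medskip
Let $S=\{k_\ell:\ell\in T\}$, so $|S|=|T|$. Define a profile $d^*$ as follows. Agent $k_\ell$ has the same row as in $d^{k_\ell,\ell}$. Each point $a\notin S$ demands $\max(x(a,\ell)-\eta,0)$ units of each line $\ell$, and nothing else.

\medskip\noindent\textbf{Claim 3.}
\emph{Every $k\in S$ has $U_k(d^*)\le|x_k|+1$.}

Let $k=k_\ell$. By Claim~2, $k$ is the only member of $S$ on $\ell$. We modify $d^*$ in two stages, one row at a time. By Lemma~\ref{lem:trim}, no step changes any utility.

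First, replace the row of each agent outside $\ell$ by its current bundle. Its total demand now equals its utility, so it remains satisfied through both stages.

Second, for each $a\in\ell\setminus\{k\}$ in turn, replace its demand for every line $\ell'\ne\ell$ through $a$ by the amount that it currently receives. All other agents who demand $\ell'$ lie outside $\ell$ and are satisfied, so $\ell'$ is now uncontested.

Every other object except $\ell$ is demanded only by satisfied agents, or is a copy demanded only by $k$, in an amount at most $q$. We have therefore reached an $\ell$-profile. By Corollary~\ref{cor:one}(b), we may set the rows of the agents outside $\ell$ to zero without changing the shares.

By~\eqref{eq:share}, the resulting profile can be obtained from $d^{k,\ell}$ by replacing the row of each $a\in\ell\setminus\{k\}$ by a vector no larger than its bundle. Corollary~\ref{cor:one}(d) shows that all of these agents are satisfied. They receive at least $q-x(k,\ell)-q\eta$ units of $\ell$, which leaves at most $x(k,\ell)+1$ for $k$. Adding the background of $k$ proves Claim~3.

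\medskip
By Claim~2 and~\eqref{eq:param}, coalition $S$ owns $|S|q/n\ge\rho$ units of every object, where $\rho=(1-2\eps)r$. Its members demand pairwise disjoint sets of objects. It can therefore give each member $\rho$ units of every object that this member demands. Call this allocation $\nu$.

Let $k=k_\ell$ and $h=|x_k|-x(k,\ell)$, so $h\le(1+\eps)r$. Then $u_k(\nu)\ge\rho+\min(h,\rho)$. By Claim~3, $U_k(d^*)\le h+\eps r+1\le h+2\eps r$. Since $2\eps r\le\rho$, the middle expression below is nondecreasing in $h$, and
\[
\frac{U_k(d^*)}{u_k(\nu)}\le\frac{h+2\eps r}{\rho+\min(h,\rho)}\le\frac{1+3\eps}{2-4\eps}<z.
\]
This holds for every $k\in S$, so $M(d^*)$ is not $z$-CSI.\qed

\subsection{Proof of Lemma~\ref{lem:sqrt}}

Agents $a_1,a_2$ have endowments $\gamma$ and $1-\gamma$, and objects $b_1,b_2$ have supplies $\gamma$ and $1$. Agent $a_1$ demands all of $b_1$ and none of $b_2$. Agent $a_2$ demands exactly what it owns. Giving $b_1$ to $a_1$ and $b_2$ to $a_2$ puts both agents at level $1$.

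The total utility of any allocation is at most $1$, and the stand-alone utility of $a_2$ is $1-\gamma^2$. So a $(1-\gamma^2)$-SI allocation gives $a_1$ utility at most $1-(1-\gamma^2)^2\le2\gamma^2$, and hence level at most $2\gamma$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}

We use $3n$ \emph{large} objects of supply $n$ and $n$ \emph{small} objects of supply $4$. Each agent owns one unit of each large object and $4/n$ units of each small one. By SI, an agent that demands no more of any object than it owns is satisfied. Put $t=10/n\le1$ and $\eta=t/6$.

For a large object $Z$, a real number $y\in[0,4]$, and an integer $j$ with $0\le j<3n$, define the following \emph{test profile}. One agent $c$ demands $n$ units of $Z$. Each agent in a set $H$ of size $n-5$ demands one unit of $Z$. A further agent $k$ demands one unit of $Z$, $y$ units of a small object, and one unit each of $j$ other large objects. All other demands are zero.

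This is a $Z$-profile. Let $f(y,j)$ be the share of $k$, which by symmetry does not depend on the choice of agents and objects. Put $\Phi(y,j)=f(y,j)+y$. By Lemma~\ref{lem:one}(i), $f$ is nonincreasing in $y$ and $\Phi$ is nondecreasing in $y$. By SI, $\Phi(y,j)\ge1$.

\medskip\noindent\textbf{Claim 1.}
\emph{If $j\le2n$, $f(y,j)\le1-t$, and $\Phi(y,j)\le2$, then there is a $y'$ with $f(y',j+1)\le f(y,j)$ and $\Phi(y',j+1)\le\Phi(y,j)-\eta$.}

Write $f=f(y,j)$. The hypotheses and $\Phi\ge1$ give $t\le y\le2$. Name the agents outside $H$ as $c_1,c_2,c_3,k_1,k_2$. Choose large objects $Z_1,Z_2,Z_3$ and a small object $Y$, and define a profile $d$ by the following table.
\[
\begin{array}{c|ccccc}
 &Z_1&Z_2&Z_3&Y&\text{each of $j$ other large objects}\\\hline
c_1&n&0&0&0&0\\
c_2&0&n&0&0&0\\
c_3&0&0&3+t&0&0\\
k_1&1&0&1&y+\eta&1\\
k_2&0&1&1&y+\eta&1\\
a\in H&1&1&1&\frac{4-2y}{n-5}&0
\end{array}
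\]
Since $y\ge10/n$, the agents in $H$ demand no more than they own and are satisfied. Let $\mu=M(d)$, and let $v_i$, $w_i$, and $y_i$ be the amounts of $Z_i$, $Z_3$, and $Y$ that $k_i$ receives.

By NW, $y_1+y_2=2y$. The profile is invariant under exchanging the indices $1$ and $2$. So we may assume that $y_1=y+g$ and $y_2=y-g$ with $0\le g\le\eta$, and symmetry of $M$ gives
\begin{equation}\label{eq:sym}
v_1+w_1+y_1=v_2+w_2+y_2.
\end{equation}

Apply Corollary~\ref{cor:local} to $Z_i$ for $i\in\{1,2\}$, and use Corollary~\ref{cor:one}(b) to erase every background except that of $k_i$. The result is the test profile for $(y_i,j)$, except that $k_i$ also has $w_i\in[0,1]$ units of $Z_3$ in its background. By Corollary~\ref{cor:one}(a),
\begin{equation}\label{eq:between}
f(y_i,j+1)\le v_i\le f(y_i,j).
\end{equation}
In particular, $v_1\le f$ and $v_2\le f+g$.

We next show that $c_3$ is satisfied. Start from the test profile for $(y,j)$ with $Z=Z_3$, $c=c_3$, and $k=k_1$, and let $k_2$ demand one unit of $Z_3$. By Lemma~\ref{lem:one}(ii), the share of $k_1$ remains at most $1-t$. So $c_3$ has share at least $n-(n-4)-(1-t)=3+t$.

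Now enlarge the backgrounds, one at a time, to the corresponding parts of $\mu$. This is possible because $y_1\ge y$. The background of $c_3$ stays zero, so its share does not decrease, by Corollary~\ref{cor:one}(a). Finally, lower its demand to $3+t$. It is then satisfied, by Lemma~\ref{lem:one}(i). We have reached the profile of Corollary~\ref{cor:local} for $Z_3$. Hence $\mu(c_3,Z_3)=3+t$, and NW gives $w_1+w_2=2-t$.

\emph{Case 1: $w_1>1-2\eta$.} Then $w_1-w_2>t-4\eta=2\eta$. By~\eqref{eq:sym},
\[
v_1=v_2-(w_1-w_2)-2g<f-2\eta-g.
\]
By~\eqref{eq:between}, the choice $y'=y+g$ satisfies the claim.

\emph{Case 2: $w_1\le1-2\eta$.} Then $w_2\ge1-t+2\eta\ge2\eta$. Obtain $d'$ from $d$ by replacing every demand for an object other than $Z_1$ by the amount received in $\mu$, except that $k_1$ and $k_2$ keep their demands for $Y$ and $Z_3$. By Lemma~\ref{lem:trim}, $U(d')=U(d)$.

Take $d'$ as the true profile, and let $\sigma=g+\eta\le2\eta$. Let $k_1$ report $y-\eta$ for $Y$ and $w_1+\sigma$ for $Z_3$. Let $k_2$ report $y+\eta$ for $Y$ and $w_2-\sigma$ for $Z_3$. These amounts are nonnegative and within the true demands, and the reported profile is a $Z_1$-profile.

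The utility of $k_2$ is unchanged. Agent $k_1$ obtains $U_{k_1}(d')-v_1$ from objects other than $Z_1$, so by $2$-SP its share is at most $v_1\le f$. By the argument for~\eqref{eq:between}, this share is at least $f(y-\eta,j+1)$. Thus $y'=y-\eta$ satisfies the claim. This proves Claim~1.

\medskip
Suppose that $f(1,n)\le1-t$. Since $\Phi(1,n)\le2$, we can apply Claim~1 $n$ times. This produces a value of $\Phi$ that is at most $2-n\eta<1$, a contradiction. Hence $f(1,n)>1-t$.

Consider the following instance. Agent $c$ demands $n$ units of $Z$ and nothing else. Each agent in a set $K$ of $n-4$ other agents demands one unit of $Z$ and one unit of a small object of its own. In addition, every agent except $c$ demands one unit each of $n$ fixed large objects other than $Z$.

For each $k\in K$, this profile arises from a test profile for $(1,n)$ by enlarging the backgrounds of agents other than $k$. By Corollary~\ref{cor:one}(a), $k$ has share greater than $1-t$. So the utility of $c$ is at most $n-(n-4)(1-t)\le14$.

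On the other hand, we can meet every demand outside $Z$, give $4/n$ units of $Z$ to each agent in $K$, and give the rest of $Z$ to $c$. This allocation is SI, and every agent has utility at least $n-4$.\qed

\subsection{Proof of Theorem~\ref{thm:holdout}}

Let $L=n-1$ and $Q=L^2+1$. The agents are $0,\dots,L$, with $\alpha(a)$ proportional to $Q^a$. The objects are $b_0,\dots,b_L$, with $\beta(b_i)=L/\alpha(i)$. Thus $e(a,b_i)=LQ^{a-i}$, and
\begin{equation}\label{eq:small}
\sum_{0\le a<i\le L}e(a,b_i)\le\frac{L^2}{Q-1}=1.
\end{equation}
Let $E_a=e(a,B)$.

For $X\subseteq\{1,\dots,L\}$, define an instance $I_X$ as follows. Agent $0$ demands all of $b_L$ and nothing else. Each agent $a\ge1$ demands what it owns, with two exceptions. If $a\in X$, it demands only $L-1$ units of $b_a$. If $a\ge2$, it demands $L$ additional units of $b_{a-1}$. Its stand-alone utility is $E_a-1$ if $a\in X$, and $E_a$ otherwise.

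Starting from $e$, let each agent $a\ge1$ pass $|X\cap\{1,\dots,a\}|$ units of $b_a$ to agent $a+1$, or to agent $0$ if $a=L$. The result is SI, and agent $0$ has utility at least $|X|$. Every other agent has level at least $\beta(b_0)=L/\alpha(0)$. Hence
\begin{equation}\label{eq:opt}
\OPTSI(I_X)\ge|X|/\alpha(0).
\end{equation}

Let $y^X$ be the entrywise minimum of $M(I_X)$ and the demands, and let $U_a(X)=|y^X_a|$. Say that $a\ge1$ \emph{holds out at $X$} if $y^X(a,b_a)>L-1$. Let $h(X)$ be the largest agent that holds out at $X$, or $0$ if there is none.

Fix $X$, and write $h=h(X)$ and $T=\{b_i:i\ge\max(h,1)\}$. Outside $T$, agent $0$ demands nothing and each agent $a>h$ demands only what it owns. If $h\ge1$, then agent $h$ keeps all but less than one unit of its $L$ units of $b_h$. Everything else that agents $0,\dots,h$ own in $T$ is counted in~\eqref{eq:small}. Therefore
\begin{equation}\label{eq:account}
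U_0(X)\le2+\sum_{a>h}\bigl(E_a-U_a(X)\bigr).
\end{equation}

By SI, the term for $a$ is at most $0$ if $a\notin X$, and at most $1$ if $a\in X$. Suppose that $a\in X$ does not hold out at $X\setminus\{a\}$. Then $y^{X\setminus\{a\}}_a$ lies within the demand of $a$ in $I_X$, and it has size at least $E_a$ by SI. Agent $a$ can obtain this bundle by misreporting, so SP implies that its term is again at most $0$.

Consequently, if $U_0(X)>3$, then by~\eqref{eq:account} at least two agents $a\in X$ with $a>h(X)$ hold out at $X\setminus\{a\}$. The larger of them satisfies $h(X\setminus\{a\})\ge h(X)+2$.

Start with $X=\{1,\dots,L\}$, and remove such an agent as long as $U_0(X)>3$. Since $h(X)\le L$, there are at most $L/2$ removals. We end with $|X|\ge L/2$ and $U_0(X)\le3$. By~\eqref{eq:opt}, the level of agent $0$ is then at most $\frac6L\OPTSI(I_X)$.\qed

\end{document}
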